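# Exact handicaps of the commutative class and of the xs and sx directions for horizontal linear complementarity problems over Cartesian products of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods for horizontal linear complementarity problems over a Cartesian product of symmetric cones rely on an estimate for the Newton system that follows from the Cartesian $P_*(\kappa)$ property. We call the least $\kappa$ for which this estimate holds at all interior points the handicap of a family of search directions. With the factors taken simple, we prove that the handicap of the commutative class equals the Cartesian handicap, and that all its Newton systems are nonsingular exactly under the Cartesian $P_0$ property. For the $xs$ or $sx$ direction alone, the handicap is characterized by a weaker property, which some nonmonotone problems have on every simple cone of rank at least two. The power scalings with exponents in $[1/3,1)$ have the same handicap as the $xs$ direction. We also find the sharp bound on the Nesterov-Todd handicap that guarantees existence of the $xs$ direction at points of a given condition number.

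**Keywords:** horizontal linear complementarity problem, commutative class, handicap, large neighborhood, Euclidean Jordan algebra.

## 1 Introduction

For the linear complementarity problem (LCP) over the nonnegative orthant, interior-point methods (IPMs) are analyzed under exactly the assumptions that the Newton system needs. Kojima et al. [1] showed that this system is nonsingular at all positive points if and only if the matrix of the problem is a $P_0$-matrix. They also introduced the $P_*(\kappa)$ property, whose least admissible $\kappa$ is called the handicap. Recently, Ma, Végh and Vladu [2] expressed the handicap through the supremum of the norms of the inverse scaled Newton matrices.

Over symmetric cones, the Newton system depends on a scaling. Monteiro and Zhang [3] introduced the commutative class of scalings, and Schmieta and Alizadeh [4] extended it to Euclidean Jordan algebras (EJAs). It contains the Nesterov-Todd (NT) direction, the $xs$ and $sx$ directions (also called HKM and dual HKM), and the power scalings of Muramatsu [5]. Shida et al. [6] studied the existence of search directions for monotone semidefinite problems. For nonmonotone problems, Chen and Qi [7] proposed the Cartesian $P$ and $P_0$ properties, and Luo and Xiu [8] analyzed IPMs under the Cartesian $P_*(\kappa)$ property. Chua et al. [9] used another sufficient condition, uniform nonsingularity, for smoothing methods. We know of no published converse for the commutative class beyond the orthant.

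Asadi, Mansouri, Darvay, Zangiabadi and Mahdavi-Amiri [10] presented a large-neighborhood IPM for the horizontal LCP over a Cartesian product of symmetric cones (the Cartesian SCHLCP). Their algorithm may choose any commutative scaling at each iteration. For feasible iterates, the Cartesian $P_*(\kappa)$ property enters their step-size analysis through a single estimate, Lemma 4.1 of [10]. This property ignores the Jordan structure inside each factor, and on a simple cone it is just monotonicity. It is therefore natural to ask whether it is needed, and whether the answer depends on the direction.

We denote by $\kappa_{\rm com}$, $\kappa_{xs}$, $\kappa_{sx}$ and $\kappa_{NT}$ the least constants for which the estimate holds at all interior points, for the whole class and for the three directions. With the factors taken simple, we prove the following.

* The constant $\kappa_{\rm com}$ equals the Cartesian handicap (Theorem 4.1). All Newton systems of the class are nonsingular if and only if the Cartesian $P_0$ property holds (Theorem 4.2). No invertibility of the data is assumed. These are the counterparts, for all symmetric cones, of the characterizations in [2] and [1].
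* The constant $\kappa_{xs}$ is given by a $P_*(\kappa)$ inequality in which each block of the scaled slack direction is split into its nonnegative and nonpositive parts. The power scalings with exponents in $[1/3,1)$ have the same constant (Theorem 5.1). If the operator acting on $x$ is invertible, the same splitting characterizes the existence of the $xs$ direction (Theorem 5.2).
* In the chain $\kappa_{NT}\le\min\{\kappa_{xs},\kappa_{sx}\}\le\max\{\kappa_{xs},\kappa_{sx}\}\le\kappa_{\rm com}$, each of the first three terms can be arbitrarily small while the next is infinite (Example 5.1 and Theorem 6.1).
* In a fixed large neighborhood, the best bound on $\kappa_{NT}$ that guarantees existence of the $xs$ direction has order $r^{-1/4}$, where $r$ is the rank (Corollary 6.2).

Section 2 collects the algebraic tools, and Section 3 defines the handicaps. Section 4 treats the commutative class, and Section 5 the $xs$ and $sx$ directions. Section 6 turns to the large neighborhood, and Section 7 concludes.

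## 2 EJAs and their Matrix Subalgebras

We follow the terminology of [11]. Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ be an EJA of rank $r$, with unit $e$, cone of squares $\mathcal K$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and induced norm $\|\cdot\|$. **Throughout, every factor $\mathcal J_\nu$ is simple.** The blocks of $x$ are denoted by $x^{(\nu)}$.

Let $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. If $x=\sum\lambda_ic_i$ is a spectral decomposition, these operators act on the Peirce space $\mathcal J_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively. Each $Q_x$ maps $\mathcal K$ into $\mathcal K$. We put $\lambda^+=\max\{\lambda,0\}$, $\lambda^-=\min\{\lambda,0\}$ and $x^\pm=\sum\lambda_i^\pm c_i$. Thus $x=x^++x^-$.

Let $\mathcal H_n=\mathcal H_n(\mathbb F)$ be the algebra of Hermitian matrices of order $n$ over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. Here $Q_PU=PUP$ and $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}(UV)$. The next two facts are classical.

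**Lemma 2.1.** *Any two elements $u,v$ of a simple EJA of rank $n$ lie in a subalgebra that contains the unit and is isomorphic to some $\mathcal H_n(\mathbb F)$. For $n=2$ one can take $\mathbb F=\mathbb R$.*

*Proof.* By the classification in [11, Chapter V], only the spin factors $\mathbb R\times\mathbb R^k$, $k\ge2$, and the exceptional algebra need attention. In a spin factor, take $\mathbb R\times\Pi\cong\mathcal H_2(\mathbb R)$, where the plane $\Pi$ contains the vector parts of $u$ and $v$.

In the exceptional algebra, let $c_1,c_2,c_3$ be a Jordan frame of $u$. For $j=2,3$, choose $z_j\in\mathcal J_{1j}$ with $z_j^2=c_1+c_j$ such that $v_{1j}\in\mathbb Rz_j$. The coordinatization theorem [12, Chapter III] gives an isomorphism onto the Hermitian octonion matrices that sends $c_i$ to $E_{ii}$ and $z_j$ to $E_{1j}+E_{j1}$. The only entries of $u$ and $v$ that may then be nonreal are $v_{23}$ and its conjugate. They lie in a subfield isomorphic to $\mathbb C$. $\square$

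Since the ranks agree, Jordan frames of this subalgebra are Jordan frames of the whole algebra. In particular, the inner products agree.

**Lemma 2.2.** *Let $A,B\in\mathcal H_n$, where $A$ is invertible and indefinite and $B\notin\mathbb RA$. Then $f^*Af/f^*Bf$ takes all values in some neighborhood of zero.*

*Proof.* Regard $A$ and $B$ as real quadratic forms, in coordinates where $A(f_1,f_2)=|f_1|^2-|f_2|^2$. Suppose that $B$ vanishes wherever $A$ does. Replacing $f_2$ by $-f_2$ shows that $B$ has no mixed term. Then $B(f_1,0)=-B(0,f_2)$ for all unit vectors $f_1,f_2$, so $B\in\mathbb RA$, a contradiction. Hence $A(f)=0\ne B(f)$ for some $f$. The gradient of $A$ at $f$ is nonzero, and the claim follows. $\square$

## 3 The Cartesian SCHLCP and the Handicaps

Given linear operators $\mathcal M,\mathcal N$ on $\mathcal J$ and $b\in\mathcal J$, the Cartesian SCHLCP is
$$\mathcal Mx+\mathcal Ns=b,\qquad x\circ s=0,\qquad x,s\in\mathcal K.$$
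Let $\mathcal L=\{(u,v):\mathcal Mu+\mathcal Nv=0\}$. The pair $(\mathcal M,\mathcal N)$ has the *Cartesian $P_*(\kappa)$ property* if
$$\langle u,v\rangle+4\kappa\sum_{\nu=1}^m\langle u^{(\nu)},v^{(\nu)}\rangle^+\ge0\qquad\text{for all }(u,v)\in\mathcal L.\tag{1}$$
The least such $\kappa\ge0$, or $\infty$ if there is none, is the *Cartesian handicap*. Nonsimple factors are allowed in [10]. Refining a decomposition preserves (1), so simple factors give the weakest form of that assumption.

The pair has the *Cartesian $P_0$ property* if every nonzero $(u,v)\in\mathcal L$ has a block with $(u^{(\nu)},v^{(\nu)})\ne(0,0)$ and $\langle u^{(\nu)},v^{(\nu)}\rangle\ge0$.

### 3.1 The Newton systems

A *triple* $(x,s,p)$ consists of $x,s\in\operatorname{int}\mathcal K$ and an invertible $p$ such that $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$ operator commute. We may specify it by $p,\tilde x,\tilde s$ instead. Every interior point is feasible for some $b$.

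The commutative class is the family of all triples. For $q\ge0$, the *power family with exponent $q$* consists of the triples with $p\in\operatorname{int}\mathcal K$ and $\tilde s=\tilde x^q$ (cf. [5]). The exponent $q=0$ gives the $xs$ direction, $p=s^{1/2}$, and $q=1$ gives the NT direction. We assign $q=\infty$ to the $sx$ direction, where $p=x^{-1/2}$ and $\tilde x=e$. Interchanging the roles of $x$ and $s$ replaces $q$ by $1/q$.

Write $\tilde u=Q_pu$ and $\tilde v=Q_{p^{-1}}v$. This scaling preserves each $\langle u^{(\nu)},v^{(\nu)}\rangle$. The Newton systems of [10] have the form
$$\mathcal Mu+\mathcal Nv=\rho,\qquad \tilde s\circ\tilde u+\tilde x\circ\tilde v=a.\tag{2}$$
The operator $G=L_{\tilde s}^{-1}L_{\tilde x}$ is self-adjoint and positive definite, and it preserves the factors. System (2) is singular exactly when $\tilde u=-G\tilde v$ for some nonzero $(u,v)\in\mathcal L$.

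Put
$$\|(\tilde u,\tilde v)\|_G^2=\langle\tilde u,G^{-1}\tilde u\rangle+\langle\tilde v,G\tilde v\rangle,\qquad \bar a=(L_{\tilde x}L_{\tilde s})^{-1/2}a.$$
Lemma 4.1 of [10] states that, under (1), the solutions of (2) with $\rho=0$ satisfy
$$\langle u,v\rangle\ge-\kappa\|\bar a\|^2,\qquad\|(\tilde u,\tilde v)\|_G^2\le(1+2\kappa)\|\bar a\|^2.\tag{3}$$

### 3.2 The handicap of a family of directions

The *handicap* of a family of triples is the least $\kappa\ge0$ such that (3) holds for all its triples, all $a$, and all solutions with $\rho=0$. It is $\infty$ if no such $\kappa$ exists, as happens when one of the systems is singular. We write $\kappa_{\rm com}$ for the commutative class and $\kappa_q$ for the power families, so that $\kappa_{xs}=\kappa_0$, $\kappa_{NT}=\kappa_1$ and $\kappa_{sx}=\kappa_\infty$.

With the same subscripts, define
$$\Phi(u,v)=\tfrac12\inf\|(\tilde u,\tilde v)\|_G^2,$$
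where the infimum is over the family. Triples can be chosen independently in each factor, so $\Phi$ is a sum over the factors.

**Lemma 3.1.** *A family has handicap at most $\kappa$ if and only if*
$$2\kappa\,\Phi(u,v)+(1+2\kappa)\langle u,v\rangle\ge0\qquad\text{for all }(u,v)\in\mathcal L.\tag{4}$$

*Proof.* Every $(u,v)\in\mathcal L$ solves (2) with $\rho=0$ and $\bar a=G^{-1/2}\tilde u+G^{1/2}\tilde v$. Thus $\|\bar a\|^2=\|(\tilde u,\tilde v)\|_G^2+2\langle u,v\rangle$. Each inequality in (3) is therefore equivalent to $\kappa\|(\tilde u,\tilde v)\|_G^2+(1+2\kappa)\langle u,v\rangle\ge0$. $\square$

Every power family contains the triples with $p\in\operatorname{int}\mathcal K$ and $\tilde x=\tilde s=e$, for which $G$ is the identity, as it is for NT. Hence $\kappa_{NT}\le\kappa_q\le\kappa_{\rm com}$. We will combine (4) with the identity
$$2\kappa\sum|t_i|+(1+2\kappa)\sum t_i=\sum t_i+4\kappa\sum t_i^+\qquad(t_i\in\mathbb R).\tag{5}$$

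**Remark 3.1.** (i) For $p,p'\in\operatorname{int}\mathcal K$, the polar decomposition [11, Theorem III.5.1] gives $Q_{p'}Q_p=kQ_{p''}$, with $p''\in\operatorname{int}\mathcal K$ and an orthogonal Jordan automorphism $k$. Replacing $\tilde x,\tilde s$ by $k^{-1}\tilde x,k^{-1}\tilde s$ shows that two successive scalings amount to one within each power family. In particular, $\Phi_q(u,v)=\Phi_q(Q_pu,Q_{p^{-1}}v)$.

(ii) Within a factor, we construct triples in the subalgebra given by Lemma 2.1. For an invertible matrix $g$, put
$$(\tilde U,\tilde V)=g\cdot(U,V)=(gUg^*,\,g^{-*}Vg^{-1}),$$
and call the two pairs *equivalent*. Let $X=\operatorname{diag}(x_i)$ and $S=\operatorname{diag}(s_i)$ be positive. Write $g=kp$ with $k$ unitary and $p$ positive definite. Then $p$, $k^*Xk$ and $k^*Sk$ specify a triple. For it, $\tilde s\circ\tilde u=\tilde x\circ\tilde v$ means $S\circ\tilde U=X\circ\tilde V$, and
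$$\|(\tilde u,\tilde v)\|_G^2=\sum_{i,j}\left(\frac{s_i+s_j}{x_i+x_j}|\tilde U_{ij}|^2+\frac{x_i+x_j}{s_i+s_j}|\tilde V_{ij}|^2\right).\tag{6}$$
For matrix pairs, $\Phi$ means half the infimum of (6) over $g,X,S$, with $S=X^q$ in the case of $\Phi_q$. It is invariant under equivalence, and it bounds the value in the factor from above.

We always partition matrix pairs as
$$U=\begin{pmatrix}\xi&y^*\\y&U'\end{pmatrix},\qquad V=\begin{pmatrix}\eta&z^*\\z&V'\end{pmatrix},\qquad\xi,\eta\in\mathbb R.$$

**Lemma 3.2.** *Let $\Phi$ be $\Phi_{\rm com}$, or $\Phi_q$ with $0\le q<1$. If $V=\eta\oplus V'$, then*
$$\Phi(U,V)\le|\xi\eta|+\Phi(U',V'),$$
*where the last term is absent for $n=1$.*

*Proof.* Fix admissible $g',X',S'$ for $(U',V')$, and fix $\gamma>0$. Take $g=t\oplus g'$, $X=x_1\oplus X'$ and $S=x_1^q\oplus S'$, where $x_1^{1-q}=\gamma t^4$. For $\Phi_{\rm com}$, use $q=0$ in this choice of the first entries.

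The corner contributes $\xi^2/\gamma+\gamma\eta^2$ to (6). In the rest of the first row and column, $\tilde V$ vanishes, while $\tilde U$ has entries $O(t)$ with weights $O(t^{-4})$. Let $t\to\infty$, and then take the infimum over $\gamma,g',X',S'$. $\square$

## 4 Analysis of the Commutative Class

We remove one row and column at a time. Lemma 3.2 does this when $V$ is block diagonal. The commutative class is symmetric in $U$ and $V$, so at each step we may use $U$ instead. The next lemma shows that one of the two choices is always good enough.

**Lemma 4.1.** *Let $n\ge2$, let $U,V\in\mathcal H_n$ be invertible, and let $T=\langle U,V\rangle\ge0$. After an equivalence and possibly an interchange of $U$ and $V$, we have $V=\eta\oplus V'$, with $\xi\eta=0$ if $T=0$ and $0<\xi\eta<T$ if $T>0$.*

*Proof.* Let $f^*V^{-1}f\ne0$. Take $g^*$ with first column $f$, followed by a basis of $\{d:f^*V^{-1}d=0\}$. Then $gV^{-1}g^*$ and its inverse are block diagonal, and the pair $g\cdot(U,V)$ has
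$$\xi\eta=\frac{f^*Uf}{f^*V^{-1}f}.$$
If $V$ is definite, we may assume $V=\pm I$. This Rayleigh quotient then takes the mean $T/n$ of the eigenvalues of $\pm U$. If $U$ is definite, we interchange the matrices. If $U$ is indefinite and $V^{-1}\in\mathbb RU$, the quotient is identically $T/n$. In the remaining case, it takes all values near zero by Lemma 2.2. $\square$

**Theorem 4.1.** *For all $u,v\in\mathcal J$,*
$$\Phi_{\rm com}(u,v)=\sum_{\nu=1}^m|\langle u^{(\nu)},v^{(\nu)}\rangle|.$$
*Consequently, $\kappa_{\rm com}$ equals the Cartesian handicap of $(\mathcal M,\mathcal N)$.*

*Proof.* The lower bound follows from $2|\langle\tilde u,\tilde v\rangle|\le\|(\tilde u,\tilde v)\|_G^2$, applied in each factor.

For the upper bound, we prove $\Phi_{\rm com}(U,V)\le|T|$ by induction on $n$, where $T=\langle U,V\rangle$. Lemma 3.2 covers $n=1$. Changing the sign of $V$ does not affect (6), so let $T\ge0$. If one of the matrices is singular, we may assume that $V=0\oplus V'$. Otherwise, we apply Lemma 4.1. In both cases $0\le\xi\eta\le T$ and $\langle U',V'\rangle=T-\xi\eta$. Lemma 3.2 now gives $\Phi_{\rm com}(U,V)\le\xi\eta+(T-\xi\eta)=T$.

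By (5), condition (4) is therefore the same as (1). $\square$

### 4.1 Nonsingularity of the Newton systems

To produce a singular system, the infimum above has to be attained. We need this for singular matrices too, because for a horizontal problem $\mathcal L$ may consist entirely of pairs of singular elements. We use the following terms.

* A *link* of $(U,V)$ is a choice of $g,X,S$ as in Remark 3.1 with $S\circ\tilde U=X\circ\tilde V$.
* A link is *stable* if it is the value at $(U,V)$ of a smooth map that assigns a link to every nearby pair.
* A pair is *reduced* if $\ker U\perp\ker V$. In that case the map $(f,d)\mapsto Uf-Vd$ is onto.
* A pair is *aligned* if $Uf=Vd$ and $(f^*Uf)(d^*Vd)>0$ for some vectors $f,d$.

Having a link, having a stable link and being reduced are invariant under equivalence. These properties and alignment are also preserved when $U$ and $V$ are interchanged.

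**Lemma 4.2.** *Let $V=\eta\oplus V'$ and $\xi\eta>0$. If $(U',V')$ has a stable link, then so does $(U,V)$. If the links assigned near $(U',V')$ have $S'=I$, those assigned near $(U,V)$ can be chosen with $S=I$.*

*Proof.* Let $P$ be a pair near $(U,V)$, and let $d\in\mathbb F^{n-1}$ be small. First apply to $P$ the matrix $g_d$ defined by
$$g_d^{-*}=\begin{pmatrix}1&0\\d&I\end{pmatrix}.$$
Then apply $1\oplus g'$, where $(g',X',S')$ is the link assigned to the resulting lower right blocks. Denote the first columns of the new pair by $(\hat\xi,\hat y)$ and $(\hat\eta,\hat z)$. All these quantities are smooth in $(d,P)$.

For $\varepsilon>0$, finally apply $\varepsilon^{-1/2}\oplus I$, and put
$$S=1\oplus S',\qquad X=\frac{\hat\xi}{\hat\eta\,\varepsilon^2}\oplus X'.$$
The link equation holds in the corner and in the lower right block. In the rest of the first column, it is equivalent to
$$\big((\hat\xi/\hat\eta)I+\varepsilon^2X'\big)\hat z-\varepsilon(I+S')\hat y=0.$$
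For $P=(U,V)$ we have $\hat z=\eta\,g'^{-*}d$. Thus, at $\varepsilon=0$, the equation has the solution $d=0$, where its derivative in $d$ is invertible. The implicit function theorem gives a smooth solution $d(\varepsilon,P)$. Fixing a small $\varepsilon>0$ completes the proof. $\square$

**Lemma 4.3.** *If $n\ge2$, the pair $(U,V)$ is reduced and $U$ is singular, then some equivalent pair has $U=0\oplus U'$ with $(U',V')$ reduced.*

*Proof.* Let $Y=\ker(UV)$. Since $\ker U\subseteq\operatorname{range}V$, we have $VY=\ker U\ne\{0\}$. Choose $d\in Y$ with $d^*Vd\ne0$, if there is one. Otherwise the form $V$ vanishes on $Y\times Y$ by polarization, and we choose any $d\in Y$ with $Vd\ne0$. After an equivalence, $Vd$ is the first unit vector $\mathbf e_1$. Hence $U=0\oplus U'$.

Let $f=(0,f')$ with $V'f'=0$. Then $Vf=\mathbf e_1\lambda$ for some $\lambda\in\mathbb F$. Thus $f\in Y$, and
$$0=\mathbf e_1^*f=d^*Vf=(d^*Vd)\lambda.$$
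In the first case $\lambda=0$, so $f\in\ker V$ and $f\perp\ker U$. In the second case $f\perp VY=\ker U$ as well. Therefore $f'\perp\ker U'$. $\square$

**Lemma 4.4.** *Every reduced pair with $\langle U,V\rangle>0$ has a stable link $(g,X,S)$ such that $g\cdot(U,V)$ is aligned.*

*Proof.* We use induction on $n$. For $n=1$, take $g=S=1$, $X=U/V$, $f=V$ and $d=U$. Let $n\ge2$.

*Case 1: both matrices are invertible.* Apply Lemma 4.1. The pair $(U',V')$ has a positive inner product, and it is reduced because $V'$ is invertible. The induction hypothesis and Lemma 4.2 give a stable link.

It remains to show that every invertible pair with a positive inner product is aligned. It suffices to find $y$ with $(y^*U^{-1}y)(y^*V^{-1}y)>0$, and to take $f=U^{-1}y$ and $d=V^{-1}y$. Suppose that this product is never positive. If $U$ is definite, then $V$ is definite of the opposite sign. If $U$ is indefinite, Lemma 2.2 shows that $V$ is a negative multiple of $U$. Both conclusions contradict $\langle U,V\rangle>0$.

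*Case 2: one matrix, say $U$, is singular.* By Lemma 4.3, we may assume that $U=0\oplus U'$ and that $(U',V')$ is reduced. Also $\langle U',V'\rangle=\langle U,V\rangle>0$. By induction and a further equivalence, $(U',V')$ has a stable link with $g'=I$, and it is aligned by vectors $f_0,d_0$. Observe that
$$P_t:=(t\oplus I)\cdot(U,V)\longrightarrow P_\infty:=(0\oplus U',\,0\oplus V')\qquad\text{as }t\to\infty.$$

Let $P$ be near $P_\infty$, and let $f,d\in\mathbb F^{n-1}$ be small. Apply to $P$ first the matrix
$$\begin{pmatrix}1&0\\-d&I\end{pmatrix}\begin{pmatrix}1&f^*\\0&I\end{pmatrix},$$
and then $1\oplus g'$, where $(g',X',S')$ is the link assigned to the resulting lower right blocks. Denote the first columns by $(\hat\xi,\hat y)$ and $(\hat\eta,\hat z)$. For $\gamma,\varepsilon>0$, the choice $S=\varepsilon^{-1}\oplus S'$, $X=\gamma\varepsilon^{-1}\oplus X'$ gives a link exactly when
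$$F(f,d,\gamma;\varepsilon,P):=\Big(\hat\xi-\gamma\hat\eta,\ (I+\varepsilon S')\hat y-(\gamma I+\varepsilon X')\hat z\Big)=0.$$
Call a zero *regular* if the derivative in $(f,d,\gamma)$ is onto. By the implicit function theorem, a regular zero continues smoothly, and remains regular, under small changes of the parameters.

Direct multiplication gives
$$F(f,d,\gamma;0,P_\infty)=\big(f^*U'f-\gamma d^*V'd,\ g'(I-df^*)U'f-\gamma g'^{-*}V'd\big).$$
Replace $(f,d)$ by $(\delta f,\delta d)$, and divide the two components by $\delta^2$ and $\delta$. The result extends smoothly to $\delta=0$, where it equals
$$\big(f^*U'f-\gamma d^*V'd,\ U'f-\gamma V'd\big).$$
The derivative of the second component is onto, because $(U',V')$ is reduced. Along the curve $\gamma\mapsto(f_0,d_0/\gamma,\gamma)$ this component vanishes. The first component there is $f_0^*U'f_0-d_0^*V'd_0/\gamma$, which has a simple positive root. So we have a regular zero at $\delta=0$.

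Choose first a small $\delta>0$, and then a large $t$. We obtain a regular zero of $F(\cdot\,;0,P_t)$ with $\gamma>0$ and $\hat\eta\ne0$. At this zero, the transformed pair satisfies $\tilde U\mathbf e_1=\gamma\tilde V\mathbf e_1$, so it is aligned by $\mathbf e_1$ and $\gamma\mathbf e_1$. It is equivalent to $(U,V)$, and hence reduced. The kernel of a surjective linear map varies continuously with the map, so all nearby pairs are aligned too.

Finally, continue this zero smoothly for $(\varepsilon,P)$ near $(0,P_t)$, and fix a small $\varepsilon>0$. This gives the required stable link of $P_t$, and hence of $(U,V)$. $\square$

**Lemma 4.5.** *Every pair with $\langle U,V\rangle>0$ has a link.*

*Proof.* We use induction on $n$. Reduced pairs, which include all the pairs in question for $n=1$, are covered by Lemma 4.4. Otherwise, there are $f\in\ker U$ and $d\in\ker V$ with $f^*d=1$. Let the columns of $g^{-1}$ be $d$ and a basis of $f^\perp$. The first row of $g$ is $f^*$, so $g\cdot(U,V)=(0\oplus U',0\oplus V')$. A link of $(U',V')$ extends to this pair by adjoining the entry $1$ to each of $g',X',S'$. $\square$

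**Theorem 4.2.** *System (2) is nonsingular for every triple of the commutative class if and only if $(\mathcal M,\mathcal N)$ has the Cartesian $P_0$ property.*

*Proof.* If $\tilde u=-G\tilde v$, every nonzero block of $(u,v)$ has a negative inner product. This proves sufficiency.

Conversely, suppose that every nonzero block of some nonzero $(u,v)\in\mathcal L$ has a negative inner product. In each such block, apply Lemmas 2.1 and 4.5 to $(-u^{(\nu)},v^{(\nu)})$. In the zero blocks, choose any triple. The resulting triple satisfies $\tilde s\circ\tilde u+\tilde x\circ\tilde v=0$, so (2) is singular. $\square$

In particular, on a simple cone all commutative directions are well defined everywhere only for monotone problems.

## 5 Analysis of the xs and sx Directions

For the $xs$ direction, the roles of $U$ and $V$ can no longer be interchanged. We state the results for $xs$ and $q<1$. Those for $sx$ and $q>1$ follow by symmetry. The *parts* of $v\in\mathcal J$ are the $2m$ elements $(v^{(\nu)})^+$ and $(v^{(\nu)})^-$, regarded as elements of $\mathcal J$.

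**Lemma 5.1.** *Let $V$ have $n_+$ positive and $n_-$ negative eigenvalues. Then $(U,V)$ is equivalent to a pair with $\tilde V$ diagonal, in which $n_+$ of the products $\tilde U_{ii}\tilde V_{ii}$ equal $\langle U,V^+\rangle/n_+$, another $n_-$ equal $\langle U,V^-\rangle/n_-$, and the rest vanish.*

*Proof.* Diagonalize $V$ unitarily, and use a diagonal $g$ to obtain $V=I\oplus(-I)\oplus0$. Neither step changes $\langle U,V^\pm\rangle$. Every Hermitian matrix has a constant diagonal in some orthonormal basis: choose a unit vector whose Rayleigh quotient is the mean eigenvalue, and repeat on its orthogonal complement. Apply this to the first two diagonal blocks of $U$. $\square$

The next lemma is a Jordan-algebraic form of the conditional negative definiteness of Kwong matrices, due to Bhatia and Sano [13].

**Lemma 5.2** (cf. [13]). *Let $\tilde s=\tilde x^q$, where $q=0$ or $1/3\le q<1$. Then $\langle v^+,Gv^-\rangle\ge0$ for all $v\in\mathcal J$.*

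*Proof.* For $q=0$, the expression is $\langle\tilde x,v^+\circ v^-\rangle=0$. Let $\theta=1/q\in(1,3)$. On the Peirce space belonging to eigenvalues $\lambda,\lambda'$ of $\tilde s$, the operator $G$ is multiplication by $(\lambda^\theta+\lambda'^\theta)/(\lambda+\lambda')$. For a constant $C_\theta>0$, we have
$$\lambda^\theta=C_\theta\int_0^\infty\frac{\lambda^3}{\lambda^2+t^2}\,t^{\theta-2}\,dt.$$
It follows that
$$\frac{\lambda^\theta+\lambda'^\theta}{\lambda+\lambda'}=C_\theta\int_0^\infty\left(1-\frac{t^2\lambda\lambda'+t^4}{(\lambda^2+t^2)(\lambda'^2+t^2)}\right)t^{\theta-2}\,dt.$$
With $y_t=t\tilde s\circ(\tilde s^2+t^2e)^{-1}$ and $z_t=t^2(\tilde s^2+t^2e)^{-1}$, this says that
$$G=C_\theta\int_0^\infty(\mathcal I-Q_{y_t}-Q_{z_t})\,t^{\theta-2}\,dt.$$
The claim follows because $\langle v^+,v^-\rangle=0$ and both $v^+$ and $-v^-$ lie in $\mathcal K$. The case $\theta=3$ follows by continuity. $\square$

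**Theorem 5.1.** *For all $u,v\in\mathcal J$,*
$$\Phi_{xs}(u,v)=\inf_{p\in\operatorname{int}\mathcal K}\ \sum_z|\langle\tilde u,z\rangle|,\tag{7}$$
*where $z$ runs over the parts of $\tilde v$. Consequently, $\kappa_{xs}\le\kappa$ if and only if*
$$\langle u,v\rangle+4\kappa\sum_z\langle\tilde u,z\rangle^+\ge0\qquad\text{for all }(u,v)\in\mathcal L\text{ and }p\in\operatorname{int}\mathcal K.$$
*Moreover, $\kappa_q\ge\kappa_{xs}$ for $0\le q<1$, with equality for $1/3\le q<1$.*

*Proof.* Denote the right-hand side of (7) by $R$. It suffices to compare it with $\Phi_q$ in one factor. Let $0\le q<1$. For any $p$, apply Lemmas 2.1 and 5.1 to $(\tilde u,\tilde v)$, and then apply Lemma 3.2 repeatedly. By Remark 3.1,
$$\Phi_q(u,v)\le|\langle\tilde u,\tilde v^+\rangle|+|\langle\tilde u,\tilde v^-\rangle|.$$
Hence $\Phi_q\le R$.

Now let $q=0$ or $1/3\le q<1$, and take any triple of the family. Choose the signs in $y=\pm\tilde v^+\pm\tilde v^-$ so that $\langle\tilde u,y\rangle=\sum_z|\langle\tilde u,z\rangle|$. Then $\langle y,Gy\rangle$ equals either $\langle\tilde v,G\tilde v\rangle$ or $\langle\tilde v,G\tilde v\rangle-4\langle\tilde v^+,G\tilde v^-\rangle$. By Lemma 5.2,
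$$2R\le2\langle\tilde u,y\rangle\le\langle\tilde u,G^{-1}\tilde u\rangle+\langle y,Gy\rangle\le\|(\tilde u,\tilde v)\|_G^2.$$
Thus $\Phi_q=R$ for these exponents. The statements on handicaps follow from (4) and (5). $\square$

For second-order cones, the infimum can be evaluated.

**Corollary 5.1.** *In a simple factor of rank two,*
$$\Phi_{xs}(u,v)^2=\langle u,v\rangle^2-4(\det u)^+(\det v)^-.$$

*Proof.* The numbers $T=\langle u,v\rangle$ and $D=-\det u\det v$ are invariant under scaling. If $\det v\ge0$, one part of $\tilde v$ vanishes, and (7) equals $|T|$.

Otherwise, normalize any scaled pair as in Lemma 5.1, so that it is real and $V=\operatorname{diag}(1,-1)$. The sum in (7) is then $\max\{|T|,|\operatorname{tr}U|\}$, and
$$(\operatorname{tr}U)^2-4U_{12}^2=T^2+4D.$$
Hyperbolic rotations fix $V$ and act on $(\operatorname{tr}U,2U_{12})$ as hyperbolic rotations. Hence the infimum of $(\operatorname{tr}U)^2$ is $(T^2+4D)^+$, and $\Phi_{xs}^2=T^2+4D^+$. $\square$

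**Theorem 5.2.** *Let $\mathcal M$ be invertible. The Newton system of the $xs$ direction is nonsingular at all interior points if and only if, for every nonzero $(u,v)\in\mathcal L$ and every $p\in\operatorname{int}\mathcal K$, some nonzero part $z$ of $\tilde v$ satisfies $\langle\tilde u,z\rangle\ge0$.*

*Proof.* If $\tilde u=-\tilde x\circ\tilde v$, every nonzero part $z$ satisfies $\langle\tilde u,z\rangle=-\langle\tilde x,z^2\rangle<0$. This proves sufficiency.

Suppose that the condition fails. By Remark 3.1(i), we may absorb $p$ into the data. Then $\mathcal L=\{(\mathcal Av,v):v\in\mathcal J\}$ for a linear operator $\mathcal A$, and some $v\ne0$ has $\langle\mathcal Av,z\rangle<0$ for all its nonzero parts $z$.

We perturb $v$ using a small $\delta>0$. In each nonzero block, replace the zero eigenvalues by $\delta$ if the block has a positive eigenvalue, and by $-\delta$ otherwise. Replace the zero blocks by the solution of the simultaneous linear equations $v^{(\nu)}=-\delta(\mathcal Av)^{(\nu)}$. This solution exists for small $\delta$ and is $O(\delta)$. Put $u=\mathcal Av$.

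In the formerly zero blocks, take $p^{(\nu)}=e^{(\nu)}$ and $\tilde x^{(\nu)}=e^{(\nu)}/\delta$. In each remaining block, $v^{(\nu)}$ is invertible, and its nonzero parts still satisfy the strict inequalities. By Lemma 5.1, $(-u^{(\nu)},v^{(\nu)})$ is equivalent to a pair with $V$ diagonal and all $U_{ii}V_{ii}>0$. Repeated use of Lemma 4.2 gives a link with $S=I$. Together, these choices form an $xs$ triple with $\tilde u+\tilde x\circ\tilde v=0$. $\square$

The symmetric statement for the $sx$ direction requires $\mathcal N$ to be invertible, so it covers every problem in standard form.

**Example 5.1.** Let $\|u_0\|=1$ and $\langle u_0^{(\nu)},v_0^{(\nu)}\rangle=0$ for all $\nu$. For $\varepsilon>0$, take $\mathcal N=-\mathcal I$ and
$$\mathcal Mu=u-(1+\varepsilon)\langle u_0,u\rangle u_0+\langle u_0,u\rangle v_0-\langle v_0,u\rangle u_0.$$
Since $\mathcal Mu_0=v_0-\varepsilon u_0$, the block inner products at $u_0$ are $-\varepsilon\|u_0^{(\nu)}\|^2$. Hence $\kappa_{\rm com}=\infty$. For unit $u$, we have
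$$\langle u,\mathcal Mu\rangle=1-(1+\varepsilon)\langle u_0,u\rangle^2\ge-\varepsilon.$$
This is negative only if $(u,\mathcal Mu)$ is within $O(\sqrt\varepsilon)$ of $\pm(u_0,v_0)$. By (4), a family has handicap $O(\varepsilon)$ whenever its $\Phi$ is bounded away from zero near $(u_0,v_0)$.

Consider a factor in which $u$ lies in the interior of the cone. The sum in (7) is $\langle u,y\rangle$, where $y=Q_p(\tilde v^+-\tilde v^-)$. Both $y$ and $y-v$ lie in the cone, so $\operatorname{tr}y\ge\lambda_{\max}(v)$. Therefore
$$\Phi_{xs}(u,v)\ge\lambda_{\min}(u)\lambda_{\max}(v).$$

Let $\mathcal J_1$ be simple of rank at least two, with unit $e$, and let $z\in\mathcal J_1$ be nonzero and traceless.

(a) On $\mathcal J_1$, take $u_0=e/\|e\|$ and $v_0=z$. The problem is not monotone, but $\kappa_{xs}=O(\varepsilon)$. The symmetric form of (7) gives $\Phi_{sx}(u_0,\mathcal Mu_0)=\varepsilon$. Thus (4) fails for every $\kappa$, and $\kappa_{sx}=\infty$.

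(b) On $\mathcal J_1\times\mathcal J_1$, take $u_0=(e,z)/\|(e,z)\|$ and $v_0=(z,e)$. Both $\kappa_{xs}$ and $\kappa_{sx}$ are $O(\varepsilon)$, although $\kappa_{\rm com}=\infty$.

## 6 Analysis in the Large Neighborhood

Fix $\tau,\beta\in(0,1)$. The neighborhood used in [10], which goes back to Ai and Zhang [14], is
$$N(\tau,\beta)=\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \|(\tau\mu e-w)^+\|\le\beta\tau\mu\},$$
where $w=Q_{x^{1/2}}s$ and $\mu=\langle x,s\rangle/r$.

A *trivial extension* of a problem adds finitely many pairs of nonnegative scalar variables, with the uncoupled equations $x_i-s_i=0$. Once such extensions are allowed, restricting the points to $N(\tau,\beta)$ does not weaken the necessary conditions of Section 4.

**Corollary 6.1.** *A pair has the Cartesian $P_*(\kappa)$ property if and only if, in each of its trivial extensions, (3) holds for all triples with $(x,s)\in N(\tau,\beta)$. The same equivalence holds between the Cartesian $P_0$ property and nonsingularity of (2).*

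*Proof.* Trivial extensions preserve both properties, which gives one implication. If a property fails, Theorem 4.1 or 4.2 provides a violating triple and vector. Extend the vector by zeros, and the point by $j$ pairs $x_i=s_i=\sqrt{\lambda_{\min}(w)}$. As $j\to\infty$, we have $\mu\to\lambda_{\min}(w)$. Hence $(\tau\mu e-w)^+=0$ for large $j$. $\square$

We finally compare the $xs$ and NT directions. For $l>1$, put
$$h=\frac{l+1}{2\sqrt l},\qquad\kappa^*(l)=\frac{\sqrt h}{(\sqrt h-1)^2},\qquad\sigma=\frac{2\kappa^*(l)}{1+2\kappa^*(l)}=\frac{2\sqrt h}{1+h}.$$
Note that $\kappa^*(l)\sim\sqrt2\,l^{-1/4}$ as $l\to\infty$.

**Theorem 6.1.** *If $\kappa_{NT}<\kappa^*(l)$, the Newton system of the $xs$ direction is nonsingular wherever $\operatorname{cond}(G)\le l$. There is a problem on $\mathcal H_2(\mathbb R)$ with $\kappa_{NT}=\kappa^*(l)$ whose $xs$ system is singular at a point with $\operatorname{cond}(G)=l$.*

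*Proof.* Here $G=L_{\tilde x}$, so $\operatorname{cond}(G)=\lambda_{\max}(\tilde x)/\lambda_{\min}(\tilde x)$. Suppose that this is at most $l$, and that $\tilde u=-L_{\tilde x}\tilde v$ for a nonzero $(u,v)\in\mathcal L$. A further scaling by $\tilde x^{-1/4}$ gives a pair $(-Hy,y)$ with $y\ne0$. The eigenvalues of $H$ have the form $(\lambda_i+\lambda_j)/(2\sqrt{\lambda_i\lambda_j})$, where the $\lambda_i$ are those of $\tilde x$. They lie in $[1,h]$.

As in the Kantorovich inequality, $(H-\mathcal I)(h\mathcal I-H)\succeq0$ gives
$$\|Hy\|^2+h\|y\|^2\le(1+h)\langle y,Hy\rangle.$$
Scaling once more by a multiple of $e$, we obtain
$$\Phi_{NT}(u,v)\le\frac{\|Hy\|^2+h\|y\|^2}{2\sqrt h}\le-\frac{\langle u,v\rangle}{\sigma}.$$
Since $\langle u,v\rangle<0$, condition (4) fails whenever $2\kappa/(1+2\kappa)<\sigma$. Hence $\kappa_{NT}\ge\kappa^*(l)$, which proves the first statement.

For the second, write
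$$U=u_0I+\begin{pmatrix}u_1&u_2\\u_2&-u_1\end{pmatrix},\qquad\bar u=(u_1,u_2).$$
Let $\mathcal N=-\mathcal I$. Let $\mathcal M$ fix $u_0$ and apply to $\bar u$ a rotation $R$ whose cosine is $-\sigma$. For $V=\mathcal MU$, we have
$$\langle U,V\rangle=2(u_0^2-\sigma|\bar u|^2),\qquad\det V=\det U=u_0^2-|\bar u|^2.$$
Scaling preserves $\det U\det V$, and $\|W\|^2\ge2|\det W|$ on $\mathcal H_2(\mathbb R)$. Therefore $\Phi_{NT}(U,V)\ge2(|\bar u|^2-u_0^2)$, and
$$\sigma\Phi_{NT}(U,V)+\langle U,V\rangle\ge2(1-\sigma)u_0^2\ge0.$$
Thus $\kappa_{NT}\le\kappa^*(l)$.

Take $s=\operatorname{diag}(\sqrt l,1)$ and $x=s/\sqrt h$, so that $\operatorname{cond}(G)=l$. The homogeneous $xs$ system reads $U_{ii}+V_{ii}/\sqrt h=0$ and $U_{12}+\sqrt h\,V_{12}=0$. On traceless matrices, its determinant is
$$\det\!\big(I+\operatorname{diag}(h^{-1/2},h^{1/2})R\big)=2-\sigma(h^{-1/2}+h^{1/2})=0.$$
So the system is singular, and the first statement gives $\kappa_{NT}=\kappa^*(l)$. $\square$

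**Corollary 6.2.** *Let $r\ge2$. If $\kappa_{NT}<\kappa^*\big(\frac{r}{(1-\beta)\tau}\big)$, the $xs$ system is nonsingular throughout $N(\tau,\beta)$. For some problem of rank $r$ with $\kappa_{NT}=\kappa^*\big(1+\frac{(1-\tau)r}{\tau}\big)$, it is singular at a feasible point of $N(\tau,\beta)$. For fixed $\tau$ and $\beta$, both values have order $r^{-1/4}$.*

*Proof.* The elements $\tilde x=Q_{s^{1/2}}x$ and $w$ have the same eigenvalues [4, Proposition 21]. In $N(\tau,\beta)$, these lie between $(1-\beta)\tau\mu$ and $r\mu$. The first claim follows from Theorem 6.1.

For the second, take the example of that theorem with $l=1+(1-\tau)r/\tau$, and extend it trivially by $r-2$ pairs $x_i=s_i=h^{-1/4}$. By (4), this does not change $\kappa_{NT}$. The eigenvalues of $w$ are $h^{-1/2}(l,1,\ldots,1)$, so $\tau\mu=\lambda_{\min}(w)$ and the point lies in $N(\tau,\beta)$. It is feasible for $b=\mathcal Mx+\mathcal Ns$. $\square$

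## 7 Conclusion

The Cartesian $P_*(\kappa)$ property, taken over simple factors, is exactly the condition under which the basic Newton estimate holds for every commutative scaling at every interior point. The Cartesian $P_0$ property plays the same role for nonsingularity. Fixing the $xs$ or $sx$ direction admits further problems, which we characterized, and the NT direction admits still more. These results concern all admissible points, and they do not assert that a particular run of an algorithm meets a singular system. We leave open whether $\kappa_q=\kappa_{xs}$ for $0<q<1/3$, and what replaces Theorem 5.2 when $\mathcal M$ is singular.

## References

[1] Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Springer (1991)

[2] Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)

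[3] Monteiro, R.D.C., Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Math. Program. 81, 281-299 (1998)

[4] Schmieta, S.H., Alizadeh, F.: Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. 96, 409-438 (2003)

[5] Muramatsu, M.: On a commutative class of search directions for linear programming over symmetric cones. J. Optim. Theory Appl. 112, 595-625 (2002)

[6] Shida, M., Shindoh, S., Kojima, M.: Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. SIAM J. Optim. 8, 387-396 (1998)

[7] Chen, X., Qi, H.: Cartesian P-property and its applications to the semidefinite linear complementarity problem. Math. Program. 106, 177-201 (2006)

[8] Luo, Z., Xiu, N.: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. Sci. China Ser. A 52, 1769-1784 (2009)

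[9] Chua, C.B., Lin, H., Yi, P.: Uniform nonsingularity and complementarity problems over symmetric cones. Research report, Nanyang Technological University (2009)

[10] Asadi, S., Mansouri, H., Darvay, Zs., Zangiabadi, M., Mahdavi-Amiri, N.: Large-neighborhood infeasible predictor-corrector algorithm for P-horizontal linear complementarity problems over Cartesian product of symmetric cones. Operations Research Report 2018-01, Eötvös Loránd University (2018)

[11] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press (1994)

[12] Jacobson, N.: Structure and Representations of Jordan Algebras. American Mathematical Society (1968)

[13] Bhatia, R., Sano, T.: Loewner matrices and operator convexity. Math. Ann. 344, 703-716 (2009)

[14] Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. 16, 400-417 (2005)
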